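# On the Limits of Learning to Control under Delay: A Chain-of-Thought Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much nonparametric uncertainty a learning controller can stabilize when it must act $K$ steps ahead. For an unknown scalar $L$-Lipschitz system and $K=1$, Xie and Guo showed that the critical value of $L$ is $3/2+\sqrt2$. For larger $K$, the only bounds we know of place the critical value $L_K$ between $1$ and this constant. We prove that

$$L_K=1+\frac{\ln K}{K}+O\!\left(\frac{\ln\ln K}{K}\right).$$

Up to logarithmic factors, learning therefore succeeds exactly when the worst-case error amplification $L^K$ is at most $K$. Both directions adapt a decomposition of Chain-of-Thought error into a trajectory mismatch and an error along the oracle trajectory. The controller shapes the oracle trajectory so that its model errors telescope. The adversary injects an error that is amplified before the controller can respond.

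## 1 Introduction

Learning agents rarely act on current information. Sensing, communication and inference take time, so an action takes effect several steps after the observation on which it was based. The standard remedy is to roll a model forward through the pending actions and act on the predicted state [13, 14]. When the model is learned online, this creates a loop. Model errors compound along the rollout and push the state into unfamiliar regions, where the model is worse still.

Without delay, it is known exactly when learning prevails. Xie and Guo [15] proved that a single controller can stabilize every scalar $L$-Lipschitz system if and only if $L<3/2+\sqrt2$. The first open problem in the conclusion of Guo's ICM lecture [5, Section 6] asks for critical conditions of this kind for high-dimensional or high-order systems. We study the instance in which the higher order comes from delay. To our knowledge, it was not known whether the critical constant exceeds $1$ for every delay, or whether it tends to $1$ as the delay grows.

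Our starting point is the analysis of Chain of Thought (CoT) by Zhang, Dong, Cesari and Mao [18]. They split the error of an autoregressive computation into a mismatch between two trajectories and an error along the trajectory of the ground truth, which they call the oracle trajectory. Stability bounds the mismatch through an amplification factor. The second term is small when the oracle trajectory is aligned with the training data. A model rollout is a computation of this type. In control, moreover, the learner has a say in both the training data and the oracle trajectory, and it can use its inputs to align them.

**Our contributions.** Further related work appears in Section 5.

- We construct a controller that stabilizes every $L$-Lipschitz system when $K$ is large and $L^K\le K/(\ln K)^{20}$ (Theorem 1).
- We show that no controller does so when $K$ is large and $L^K\ge 60K\ln K$. This holds even for noiseless systems that are increasing and almost linear (Theorem 2).
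- We deduce the asymptotics of the critical constant, with the exact leading coefficient, and show that it exceeds $1$ for every delay (Corollary 1).

## 2 Formalizing Control under Delay

### 2.1 Learning setting and critical gain

Consider the system

$$y_{t+1}=f(y_t)+u_t+w_t,\qquad t\ge0,$$

with state $y_t\in\mathbb R$, input $u_t$ and disturbance $w_t$. The map $f$ is unknown.

For an integer $K\ge1$, a *$K$-step controller* is a deterministic rule that chooses $u_t$ as a function of $y_0,\dots,y_{t+1-K}$. It has no observations when $t<K-1$. Thus $y_{t+K}$ is the first state that can reflect a response to $y_t$. This models a delay of $K-1$ steps in the sensor or the actuator.

**Definition 1.** A controller *stabilizes gain $L$* if $\sup_t|y_t|<\infty$ for every $L$-Lipschitz $f$, every $y_0$ and every bounded sequence $(w_t)$. The *critical gain* $L_K$ is the supremum of the gains stabilized by $K$-step controllers.

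Zero input stabilizes every gain below $1$. A controller can ignore its latest observations, so $L_K$ is nonincreasing in $K$. Together with [15], this gives

$$1\le L_K\le L_1=\tfrac32+\sqrt2 .$$

The class in [15] also allows bounded perturbations of $f$. These can be absorbed into $w_t$ and do not change the critical gain.

**Example 1 (Known dynamics).** If $f$ is known, choose $u_{t+K-1}$ so that the noiseless $K$-step rollout from $y_t$ ends at $0$. Then

$$|y_{t+K}|\le(1+L+\dots+L^{K-1})\sup_s|w_s|.$$

Every known Lipschitz system can thus be stabilized under every delay. The critical gain measures a limitation of learning.

### 2.2 Error decomposition

In the language of [18], the dynamics is an answer map, and the chain rule forms the next question by adding an input to the last answer. The geometric sum in Example 1 is their amplification factor for this chain rule. We need a version of their bound that retains the individual errors along the oracle trajectory, together with a converse.

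**Lemma 1.** Let $\hat x_0=x_0$ and, for $0\le r<H$, let

$$x_{r+1}=g(x_r)+v_r+\omega_r,\qquad \hat x_{r+1}=\hat g(\hat x_r)+v_r .$$

(i) If $\hat g$ is $\Lambda$-Lipschitz, then

$$|x_H-\hat x_H|\le\sum_{r<H}\Lambda^{H-1-r}\bigl(|g(x_r)-\hat g(x_r)|+|\omega_r|\bigr).$$

(ii) Suppose that all $\omega_r$ vanish, that $g-\hat g$ does not change sign, and that all difference quotients of $\hat g$ are at least $\lambda>0$. Then

$$|x_H-\hat x_H|\ge\sum_{r<H}\lambda^{H-1-r}|g(x_r)-\hat g(x_r)|.$$

*Proof.* We have

$$x_{r+1}-\hat x_{r+1}=\underbrace{\hat g(x_r)-\hat g(\hat x_r)}_{\text{trajectory mismatch}}+\underbrace{g(x_r)-\hat g(x_r)}_{\text{oracle-trajectory error}}+\omega_r .$$

Part (i) follows by induction and the triangle inequality. In part (ii), induction shows that both terms have the sign of $g-\hat g$, so their magnitudes add. ∎

## 3 Benefit of exploration

Our first result shows that a controller that explores can tolerate an amplification almost linear in the delay.

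**Theorem 1.** For all sufficiently large $K$, if $L^K\le K/(\ln K)^{20}$, then some $K$-step controller stabilizes gain $L$. If the controller is given a positive number

$$M\ge\max\{|y_0|,\ |f(0)|+\sup_t|w_t|\},$$

then it can guarantee $\sup_t|y_t|\le K^5M$.

The complete proof is in Appendix A.1.

*Proof sketch.* Let $\eta=L^2-1$, which is of order $(\ln K)/K$ in the hardest case. The *defect* $h(x)=L^2x-f(f(x))$ is nondecreasing. The controller first measures it at geometrically increasing scales.

If the defect at some scale $b$ is much larger than $\eta b$, a constant input makes a long interval invariant. The measurements are timed so that the state is still inside such an interval when the controller learns of it.

Otherwise, $h$ has total variation $O(\eta R)$ on $[-R,R]$. The controller then sweeps the state repeatedly across this interval. Between two data points, the model error is at most the increment of $h$. If each sweep enters each gap of an earlier sweep only a few times, the errors along a whole sweep telescope to roughly $\eta R$. By Lemma 1(i), the prediction error is then roughly $L^K\eta R$, which is smaller than $R$ when $L^K\ll1/\eta$.

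It remains to reach this regime without first losing the state. We use sweeps with a heavy-tailed density, whose width grows at the same rate as errors are amplified. A sweep lying further beyond the available data then has a larger model error, but this error has correspondingly less time to grow. The two effects cancel. ∎

## 4 Cost of delay

### 4.1 No free lunch beyond linear amplification

No other exploration scheme can tolerate a much larger amplification.

**Theorem 2.** For all sufficiently large $K$, if $L^K\ge60K\ln K$, then for every $K$-step controller there is an increasing $L$-Lipschitz map $f$ whose trajectory from $y_0=1$, with no disturbance, is unbounded.

The complete proof is in Appendix A.2. The maps constructed there have all their slopes in a known interval of length $1/K$.

*Proof sketch.* Outside the range visited so far, the adversary keeps two continuations of $f$ whose slopes differ by $1/K$. Suppose this range doubles within $K$ steps. Then it grows by a fraction of order $1/\ln K$ during some block so short that amplification within it is bounded.

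Switching continuations at the start of that block injects a relative discrepancy of order $1/(K\ln K)$. The next $K$ inputs cannot depend on the switch, so Lemma 1(ii) multiplies the discrepancy by about $L^K$. Under one of the two continuations, the range doubles again. A limiting argument produces a single fixed $f$. ∎

### 4.2 A tight bound on the critical gain

**Corollary 1.** We have $L_K>1$ for every $K\ge1$. For all sufficiently large $K$,

$$\frac{K}{(\ln K)^{20}}\le (L_K)^K\le60K\ln K,
\qquad\text{and hence}\qquad
L_K=1+\frac{\ln K}{K}+O\!\left(\frac{\ln\ln K}{K}\right).$$

*Proof.* Theorems 1 and 2 give the two inequalities. Taking logarithms and using $e^s=1+s+O(s^2)$ gives the expansion. In particular, $L_K>1$ for large $K$, and monotonicity extends this to all $K$. ∎

## 5 Additional related work

**Capability of feedback.** The closest result is that of Xie and Guo [15]. Our adversary borrows their device of choosing slopes as the visited range expands. Later work gives impossibility conditions for autoregressions of higher order [10, 19], bounds for networks [8], a game-theoretic characterization for vector-valued systems [9], and a controller that stores only six records [16]. We know of no bound on $L_K$ in this literature beyond those of Section 2.1.

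**Rollouts and delayed learning.** Prediction through a delay goes back to Smith [13], and Walsh et al. [14] combine it with learned models. Regret under delayed feedback is studied in [7], in a setting without an unstable state. Ho et al. [6] connect online learning with nonlinear control under large uncertainty. Lemma 1(i) is a discrete Grönwall inequality, with versions in [1, 18]. Our use of Lemma 1(ii) follows the tightness construction of [18], which injects discrepancies of one sign and then amplifies them.

**Exploration.** Several ingredients of our controller have precedents. Chen and Hazan [2] use geometrically growing inputs to identify linear systems. Sweeping a nonlinearity is a form of dither [17]. Restarting after an observed failure is standard in switching control [3, 11], and our model is McShane's Lipschitz envelope [12]. See [4] for a survey of the limits of adaptive feedback.

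## 6 Discussion and limitations

Corollary 1 determines the leading behavior of $L_K-1$. It leaves open the coefficient of $(\ln\ln K)/K$ and the exact value of $L_K$ for each $K\ge2$. We have not optimized the exponent $20$, and Theorem 1 requires a very large $K$.

Our results concern deterministic controllers and bounded trajectories, as in the stability theorem of [15]. The controller may keep sweeping forever, so we make no claim of optimal tracking. The proof also relies on the monotonicity of the defect, which is specific to scalar states. Guo's problem for general vector-valued systems with delay remains open.

## A Proofs of the main results

Throughout, $\ell=\ln K$ and $K$ is sufficiently large. Asymptotic notation refers to $K\to\infty$. Its constants are absolute, so they do not depend on the system or on time.

### A.1 Proof for Theorem 1

We first suppose that $M$ is given, and remove this assumption at the end.

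**Normalization.** By increasing $L$, assume $L^K=K/\ell^{20}$. Put

$$\Lambda=L^2,\qquad \eta=\Lambda-1,\qquad D=\lfloor K/2\rfloor,\qquad \nu=K^{-3}.$$

Then

$$\eta=(2+o(1))\frac{\ell}{K},\qquad \Lambda^D\le\frac K{\ell^{20}},\qquad \eta\Lambda^D=O(\ell^{-19}).\tag{1}$$

Absorb $f(0)$ into the disturbance, and measure states and inputs in units of $K^3M$. We may then assume $f(0)=0$, $|y_0|\le\nu$ and $|w_t|\le\nu$. Our goal is $|y_t|\le K^2$.

**Rounds.** Round $k$ consists of the times $2k$ and $2k+1$. Write $x_k=y_{2k}$. Since $2D\ge K-1$, both inputs of round $k$ may depend on $y_0,\dots,y_{2(k-D)}$.

Until an alarm, defined below, takes effect, the controller plays $u_{2k}=0$ and $u_{2k+1}=v_k$. With $F=f\circ f$, this gives

$$z_k:=x_{k+1}-v_k=F(x_k)+\omega_k,\qquad|\omega_k|\le3\nu,$$

and $|y_{2k+1}|\le L|x_k|+\nu$. Since $F$ is $\Lambda$-Lipschitz and $F(0)=0$, the defect $h(x)=\Lambda x-F(x)$ is nondecreasing and satisfies $|h(x)|\le2\Lambda|x|$.

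The controller follows a reference sequence $(\xi_k)$, with default input $v_k=\xi_{k+1}-\Lambda\xi_k$. Under this input, the deviation $e_k=x_k-\xi_k$ satisfies

$$e_{k+1}=\Lambda e_k-h(x_k)+\omega_k=F(x_k)-F(\xi_k)-h(\xi_k)+\omega_k.\tag{2}$$

Consequently,

$$|e_{k+1}|\le\Lambda|e_k|+\min\{|h(x_k)|,|h(\xi_k)|\}+3\nu.\tag{3}$$

We now specify the four parts of the controller.

**Tests.** Let $N$ be the least integer with $\Lambda^N\ge2$, and let $b_j=\Lambda^{jN}$. Let $J$ be the least integer with $b_J\ge K$, and put $T=JN+1$. Then $\Lambda^N\le3$, $J=O(\ell)$ and $K\le\Lambda^T\le3K$.

For $1\le j\le J$, *test $j$* sets $\xi_{jN}=(-1)^jb_j$. All other $\xi_k$ with $k<T$ are zero. The *score* of test $j$ is

$$\theta_j=\frac{|\Lambda x_{jN}-z_{jN}|}{b_j}.$$

It is available in round $jN+D+1$, and $|h(x_{jN})|\le\theta_jb_j+3\nu$.

**Sweeps.** Put

$$n=\lceil K/\ell^5\rceil,\qquad R=K/\ell^6,\qquad B=\ell^3,\qquad\rho_*=R/\ell^4,\qquad\psi_\rho(x)=\frac{nx}{\rho+|x|}.$$

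From round $T$ on, the reference consists of consecutive *sweeps*. A sweep starting in round $s$ has *width* $\rho=\min\{\Lambda^{s-T},\rho_*\}$. It lists in increasing order the points $\xi$ with

$$\psi_\rho(\xi)\in\mathbb Z\quad\text{and}\quad|\xi|\le R-3B\rho.$$

These points have the form $\rho i/(n-|i|)$ for integers $|i|<n$. Since $R-3B\rho\ge R/2\ge\ell^4\rho/2$, a sweep lasts between $n$ and $2n$ rounds. By (1) and the bound on harmonic sums,

$$\Lambda^{2n}=1+o(1),\qquad\sum_{r\text{ in the sweep}}(1+|\xi_r|)=O(n\rho\ell).\tag{4}$$

A sweep is *holding* if its width is $\rho_*$, and *growing* otherwise. The first holding sweep starts in a round $s_*$ that satisfies

$$s_*-T=O(K),\qquad\Lambda^{s_*-T-D}\ge\ell^{10}.\tag{5}$$

**Corrections.** In the round $k$ just before each holding sweep, the default input is replaced as follows. Form the $\Lambda$-Lipschitz model

$$\hat F_k(x)=\min_{r<k-D}\{z_r+\Lambda|x-x_r|\}.$$

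Starting from $\hat x_{k-D}=x_{k-D}$, compute $\hat x_{r+1}=\hat F_k(\hat x_r)+v_r$, and choose $v_k$ so that $\hat x_{k+1}=\xi_{k+1}$.

For every $r<k-D$ and every $x\ge x_r$, the Lipschitz property of $F$ and the definition of $\hat F_k$ give

$$-3\nu\le\hat F_k(x)-F(x)\le h(x)-h(x_r)+3\nu.\tag{6}$$

**Alarms.** Test $j$ raises an *alarm* if all three of the following hold:

- every earlier score is at most $\ell^{-2}$;
- $\theta_j>100\eta$;
- $\theta_j$ is at least twice the score of every earlier alarm.

The alarm takes effect in round $jN+D+2$. From then on, the controller plays the constant $c_j$ of Lemma 3 at every time step, until a later alarm takes effect.

Let $k_\circ$ be the round in which the first alarm takes effect. The controller learns of this alarm one round earlier and resets $\xi_{k_\circ}=0$, so that $x_{k_\circ}=e_{k_\circ}$. It cancels all tests and sweeps from round $k_\circ$ on. Tests performed earlier may still raise alarms. By (5), every alarm takes effect before the first correction is due.

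We begin the analysis with the rounds that use only default inputs.

**Lemma 2.** Suppose only default inputs are used before round $k$. Then $|e_k|=O(\ell\Lambda^k)$.

Suppose also that all tests before round $k$ have scores at most $\theta$, where $\eta\le\theta\le\ell^{-2}$. Then $|e_k|=O(\theta\ell\Lambda^k)$. If in addition $k\ge T$, then $x_{jN}=(1+o(1))(-1)^jb_j$ for all $j$, and

$$|h(x)|=O\bigl(\theta(1+|x|)\bigr)\qquad\text{for }|x|\le K/4.\tag{7}$$

*Proof.* Iterate (3). The initial state and the disturbances contribute at most $\Lambda^k(\nu+3\nu/\eta)=o(\eta\Lambda^k)$. Rounds with $\xi_r=0$ contribute nothing further. Test $j$ contributes at most

$$\Lambda^{k-jN}\min\{2\Lambda b_j,\ \theta_jb_j+3\nu\}\le\Lambda^k\min\{2\Lambda,\ \theta_j+3\nu\}.$$

There are $O(\ell)$ tests, so both bounds on $e_k$ hold for $k\le T$.

Now let $k\ge T$, and assume that the scores are at most $\theta$. What we have shown gives $|e_{jN}|=O(b_j/\ell)$, which locates the test states. Their signs alternate, and $b_{J-1}\ge K/3$. Hence every $x$ with $|x|\le K/4$ lies between $0$ and a test state $x_{jN}$ with $b_j=O(1+|x|)$. Monotonicity of $h$ gives (7).

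Every sweep started before round $k$ is growing. If it starts in round $s$, its width is $\rho=\Lambda^{s-T}$. By (4) and (7), it contributes

$$O(\Lambda^{k-s}\theta n\rho\ell)=O(\theta n\ell\Lambda^k/K).$$

By (5), there are $O(K/n)$ growing sweeps, which proves $|e_k|=O(\theta\ell\Lambda^k)$. Using $|h(x)|\le2\Lambda|x|$ instead of (7) proves the unconditional bound. ∎

The next lemma turns a large score into a contraction.

**Lemma 3.** If test $j$ raises an alarm, its observations determine numbers $c_j$ and $m_j$, with $|m_j|\le2b_j$, such that $u_t=c_j$ implies

$$|y_{t+1}-m_j|\le\max\{4b_j,\ L|y_t-m_j|-\theta_jb_j/7\}.$$

*Proof.* Write $x=x_{jN}$, $x'=y_{2jN+1}$ and $z=z_{jN}$. Lemma 2 with $\theta=\ell^{-2}$ gives $|x|\le2b_j$, so $|x'|\le3b_j$. The numbers $0,x',z$ are within $\nu$ of the values of $f$ at $0,x,x'$, respectively.

Let $p$ and $q$ be the smallest and largest of $0,x,x'$. Put

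$$s=L(q-p)-|f(q)-f(p)|,$$

and choose $\sigma\in\{\pm1\}$ with $\sigma(f(q)-f(p))\ge0$. The function $Ly-\sigma f(y)$ is nondecreasing, vanishes at $0$, and increases by $s$ over $[p,q]$. Hence $|f(y)-\sigma Ly|\le s$ on $[p,q]$. It follows that

$$\theta_jb_j=|z-L^2x|\le|z-\sigma Lx'|+L|x'-\sigma Lx|\le3(s+\nu).$$

Let $m_j=(p+q)/2$ and $\mu=(f(p)+f(q))/2$. Since $p\le0\le q$, we have $|m_j|\le2b_j$. For $y\in[p,q]$,

$$|f(y)-\mu|\le L(q-p)/2\le3Lb_j.$$

For $y\notin[p,q]$, comparison with the nearer endpoint gives

$$|f(y)-\mu|\le L|y-m_j|-s/2.$$

The observations give an estimate $\hat\mu$ with $|\hat\mu-\mu|\le\nu$. Set $c_j=m_j-\hat\mu$. Then $|y_{t+1}-m_j|\le|f(y_t)-\mu|+2\nu$. The claim follows because $\theta_jb_j\ge100\eta$ and $\nu=o(\eta)$. ∎

**Lemma 4.** If an alarm is raised, then $|y_t|\le K^2$ for all $t$.

*Proof.* Suppose there are $A$ alarms. Let the last come from test $j_*$, and write $\theta_*=\theta_{j_*}$, $b_*=b_{j_*}$ and $k_*=j_*N+D+2$.

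If $2\theta_*\le\ell^{-2}$, then every performed test has score at most $2\theta_*$. Indeed, the first test to exceed this value would raise an alarm with a score larger than $\theta_*$. In this case we apply the second bound of Lemma 2. If $2\theta_*>\ell^{-2}$, we apply the first. In both cases,

$$|x_{k_\circ}|=O(\ell^3\theta_*\Lambda^{k_\circ}).$$

By Lemma 3, playing $c_j$ from time $t$ until time $t'$ gives

$$|y_{t'}|\le L^{t'-t}(|y_t|+6b_j).$$

Alarm $j$ takes effect $(j_*-j)N$ rounds before $k_*$, and $b_j\Lambda^{(j_*-j)N}=b_*$. Every state from time $2k_\circ$ to time $2k_*$ therefore satisfies

$$|y_t-m_{j_*}|\le O(\ell^3\theta_*b_*\Lambda^D)+6Ab_*.$$

Put $Z=\theta_*b_*/(4\eta)$. By (1), the first term above is $o(Z)$. Alarm scores at least double, so $Z\ge25\cdot2^{A-1}b_*\ge25Ab_*$, and the second term is at most $Z/4$. Thus the state lies within $Z$ of $m_{j_*}$ when the last alarm takes effect.

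Since $L-1\le\eta/2$, we have $(L-1)Z\le\theta_*b_*/8$. Also $Z\ge4b_*$. By Lemma 3, the state stays within $Z$ of $m_{j_*}$ forever.

Finally, $|x_{j_*N}|\le2b_*$ implies $\theta_*=O(1)$, so $Z=O(K^2/\ell)$. Before round $k_\circ$, Lemma 2 bounds the states by $O(K+\ell\Lambda^{T+D})=o(K^2)$. ∎

Now suppose that no alarm is raised. Every score is then at most $100\eta$, since the first larger score would raise one. Hence (7) holds with $\theta=100\eta$.

Call a sweep of width $\rho$ *regular* if $|e_r|\le B\rho$ in each of its rounds. The next lemma bounds the oracle-trajectory error along such a sweep.

**Lemma 5.** Suppose no alarm is raised, and consider two regular sweeps of widths $\rho$ and $\rho'\ge2\rho$. If the first ends before round $k-D$, then

$$\sum_{r\text{ in the second sweep}}|\hat F_k(x_r)-F(x_r)|=O\!\left(B^4\eta R\,\frac{\rho'}\rho\right).$$

*Proof.* We first determine the spacing of the states in any regular sweep of width $\rho$. Let

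$$\Delta(\xi)=\frac1{\psi_\rho'(\xi)}=\frac{(\rho+|\xi|)^2}{n\rho}.$$

For $|\xi|\le R$, we have $n-|\psi_\rho(\xi)|=n\rho/(\rho+|\xi|)\ge\ell/2$. Thus $\rho+|\xi|$ changes by a factor $1+o(1)$ when $\psi_\rho(\xi)$ changes by at most one. The distance from $\xi_r$ to either adjacent point of $\psi_\rho^{-1}(\mathbb Z)$ is therefore $(1+o(1))\Delta(\xi_r)$. Moreover,

$$\frac{\rho+|\xi_r|}{n}\le\Delta(\xi_r)\le\frac{2(\rho+|\xi_r|)}{\ell}.$$

Transitions inside a sweep use default inputs. By (2), (7) and regularity,

$$|e_{r+1}-e_r|\le\eta|e_r|+|h(x_r)|+3\nu=O\bigl(\eta B(\rho+|\xi_r|)\bigr)=o(\Delta(\xi_r)),$$

because $\eta Bn=O(1/\ell)$. Consequently,

$$x_{r+1}-x_r=(1+o(1))\Delta(\xi_r).$$

A shift of at most $B\rho$ changes $\rho+|x|$ by a factor at most $1+B$. Within distance $2\Delta(\xi_r)$ of $x_r$, the derivative $\psi_\rho'$ is therefore within a factor $O(B^2)$ of $1/\Delta(\xi_r)$. We obtain

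$$\Omega(B^{-2})\le\psi_\rho(x_{r+1})-\psi_\rho(x_r)\le O(B^2).\tag{8}$$

We next compare the two sweeps. Let $p_1<\dots<p_I$ be the states of the first, and let $\pm\bar\xi$ be its extreme reference points. Put

$$p_0=p_1-2\Delta(\bar\xi),\qquad p_{I+1}=p_I+2\Delta(\bar\xi).$$

By the preceding estimates, every cell $[p_i,p_{i+1}]$ has an image of length $O(B^2)$ under $\psi_\rho$, and all cells lie in $[-2R,2R]$.

The grid point following $\bar\xi$ exceeds $R-3B\rho$, so $p_{I+1}\ge R-4B\rho$. Likewise $p_0\le-(R-4B\rho)$. The states of the second sweep satisfy

$$|x_r|\le R-2B\rho'\le R-4B\rho,$$

so the cells cover them. Since $\psi_{\rho'}'\le(\rho'/\rho)\psi_\rho'$, applying (8) to the second sweep shows that each cell contains $O(B^4\rho'/\rho)$ of its states.

For $i\ge1$, (6) bounds the model error on cell $i$ by $h(p_{i+1})-h(p_i)+3\nu$. By Lemma 2, there is a test state $p\le-2R$ with $|p|=O(R)$. On cell $0$, (6) bounds the error by $h(p_1)-h(p)+3\nu$.

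These increments of $h$ sum to $h(p_{I+1})-h(p)$, which is $O(\eta R)$ by (7). The terms $3\nu$ contribute at most $6n\nu=o(\eta R)$ over the sweep. This proves the lemma. ∎

**Lemma 6.** If no alarm is raised, then every sweep is regular and $|y_t|=O(K)$ for all $t$.

*Proof.* In a growing sweep of width $\rho$, we have $\Lambda^r=O(K\rho)$ by (4). Lemma 2 gives

$$|e_r|=O(\eta\ell K\rho)=O(\ell^2\rho),$$

so the sweep is regular.

Consider a holding sweep that starts in round $k+1$, and assume inductively that all earlier sweeps are regular. Lemma 1(i) gives

$$|e_{k+1}|\le\sum_{r=k-D}^{k}\Lambda^{k-r}\bigl(|\hat F_k(x_r)-F(x_r)|+3\nu\bigr).\tag{9}$$

By (4) and (5), round $k-D$ belongs to a sweep whose width $\rho_0$ satisfies

$$\rho_0\ge\tfrac12\min\{\Lambda^{k-D-T},\rho_*\}\ge4.$$

Widths start at $1$, and consecutive widths have ratio $1+o(1)$. Some earlier sweep therefore has width $\rho\in[\rho_0/4,\rho_0/2]$. It ends before round $k-D$.

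If a round $r\in[k-D,k]$ belongs to a sweep of width $\rho'$, then

$$2\rho\le\rho'\le2\rho_0\Lambda^{r-k+D},\qquad\text{so}\qquad\Lambda^{k-r}\le8\Lambda^D\frac{\rho}{\rho'}.$$

This cancels the ratio of widths in Lemma 5. Each sweep meeting $[k-D,k]$ thus contributes $O(B^4\eta\Lambda^DR)$ to (9). There are $O(K/n)=O(\ell^5)$ such sweeps, and the terms $3\nu$ contribute $o(1)$. By (1),

$$|e_{k+1}|=O(\ell^{5}\,\ell^{12}\,\ell^{-19}R)=O(\ell^2\rho_*).$$

During the new sweep, (3), (4) and (7) then give

$$|e_r|\le\Lambda^{2n}\bigl(|e_{k+1}|+O(\eta n\rho_*\ell)+6n\nu\bigr)=O(\ell^2\rho_*).$$

These estimates use only the regularity of earlier sweeps, so their constants do not grow with the induction. Since $B=\ell^3$, the new sweep is regular.

Regular sweeps satisfy $|x_r|\le R$. Before round $T$, Lemma 2 gives $|x_r|=O(K)$. ∎

We can now finish the proof of the theorem.

*Proof of Theorem 1.* Lemmas 4 and 6 give $|y_t|\le K^2$ in normalized units. This is the bound $K^5M$ in the original units.

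If $M$ is not given, play zero until time $K-1$, and then make attempts $i=1,2,\dots$. At the starting time $t_i$ of attempt $i$, the controller knows $y_{t_i+1-K}$ and all its own inputs. It guesses that $|f(0)|+\sup_t|w_t|\le i$. By iterating

$$|y_{t+1}|\le L|y_t|+|u_t|+i,$$

it computes a number $M_i\ge i$ that bounds $|y_{t_i}|$ if the guess is right. It then runs the controller above with $M=M_i$. If it observes $|y_t|>K^5M_i$ for some $t\ge t_i$, it begins the next attempt.

An attempt with a correct guess never ends, so there is a last attempt. Every state is eventually observed, so all states of the last attempt obey its bound. Only finitely many states precede it. ∎

### A.2 Proof for Theorem 2

By decreasing $L$, assume $L^K=60K\ell$. Put

$$\beta=\frac1{2K},\qquad\lambda=L-2\beta,\qquad m=\left\lceil\frac1{\ln L}\right\rceil,\qquad q=\left\lceil\frac Km\right\rceil.$$

For large $K$, we have $\lambda\ge1$, $m\le K$, $L^m\le eL$ and $q\le(1+o(1))\ell$. Since $\lambda\ge L(1-1/K)$ and $30/e^2>4$,

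$$\beta\lambda^{K-m}\ge\frac{L^K}{2e^2LK}=\frac{30\ell}{e^2L}\ge4q.\tag{10}$$

For a measurable function $\sigma:[0,\infty)\to\{\pm1\}$, define

$$f_\sigma(y)=(L-\beta)y+\beta\int_0^{|y|}\sigma(r)\,dr.$$

All difference quotients of $f_\sigma$ lie in $[\lambda,L]$.

Fix the controller, set $y_0=1$, and take all disturbances to be zero. For the trajectory of $f_\sigma$, write $a_t=\max_{s\le t}|y_s|$, with $a_{-1}=0$. Call a pair $(\sigma,\tau)$ *doubling* if $\sigma$ is constant on $(a_{\tau-1},\infty)$ and $a_{\tau+K}\ge2a_\tau$.

**Injection and amplification.** Suppose that $\sigma$ is constant on $(a_{\tau-1},\infty)$, and that some $\tau'\in[\tau,\tau+m-1]$ satisfies

$$a_{\tau'}-a_{\tau-1}\ge\frac{a_\tau}{2q}.\tag{11}$$

Obtain $\tilde\sigma$ by reversing the sign of $\sigma$ on $(a_{\tau-1},\infty)$. We claim that $(\sigma,\tau)$ or $(\tilde\sigma,\tau)$ is doubling.

With a sign independent of $y$, we have

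$$f_\sigma(y)-f_{\tilde\sigma}(y)=\pm2\beta(|y|-a_{\tau-1})_+.$$

The two trajectories $y$ and $\tilde y$ therefore agree through time $\tau$, and their inputs agree through time $\tau+K-1$. Lemma 1(ii), (10) and (11) give

$$|y_{\tau+K}-\tilde y_{\tau+K}|
\ge2\beta\sum_{i<K}\lambda^{K-1-i}(|y_{\tau+i}|-a_{\tau-1})_+
\ge2\beta\lambda^{K-m}(a_{\tau'}-a_{\tau-1})\ge4a_\tau.$$

One of the two states has magnitude at least $2a_\tau$, which proves the claim.

**Iteration.** Condition (11) holds for $\sigma\equiv1$ and $\tau=\tau'=0$. Hence a doubling pair $(\sigma_0,\tau_0)$ exists, with $\tau_0=0$.

Given a doubling pair $(\sigma_j,\tau_j)$, divide $\{\tau_j+1,\dots,\tau_j+K\}$ into $q$ consecutive blocks of length at most $m$. Some block $[\tau,\tau']$ satisfies $a_{\tau'}\ge2^{1/q}a_{\tau-1}$. Since $1-2^{-1/q}\ge1/(2q)$ and $a_{\tau'}\ge a_\tau$, condition (11) holds for this block.

The claim now yields a doubling pair $(\sigma_{j+1},\tau_{j+1})$ with $\tau_{j+1}=\tau>\tau_j$. Let $r_j$ denote $a_{\tau_j-1}$ along the $j$-th trajectory. By construction, $(r_j)$ is nondecreasing and $\sigma_{j+1}=\sigma_j$ on $[0,r_{j+1}]$.

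**A single system.** Let $\sigma$ agree with $\sigma_j$ on $[0,r_j]$ for every $j$, and let it equal $1$ elsewhere. Then $f_\sigma=f_{\sigma_j}$ on $[-r_j,r_j]$. Their trajectories agree through time $\tau_j$, and their inputs agree through time $\tau_j+K-1$.

Suppose that the trajectory of $f_\sigma$ is bounded, and put $a=\sup_t|y_t|\ge1$. Since $\tau_j\to\infty$, we have $r_j\to a$. Along this trajectory,

$$|f_\sigma(y_t)-f_{\sigma_j}(y_t)|\le2\beta(a-r_j).$$

By Lemma 1(i), the $j$-th trajectory stays within $L^K(a-r_j)$ of it through time $\tau_j+K$. Since $(\sigma_j,\tau_j)$ is doubling, this implies

$$2r_j\le a+L^K(a-r_j).$$

Letting $j\to\infty$ gives $2a\le a$, a contradiction. The trajectory of $f_\sigma$ is therefore unbounded. ∎
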